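\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Memory Times Queries: The Worst-Case Price of\\ Amortized Sampling from Smooth Boltzmann Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An amortized sampler pays for the memory that training leaves behind and for the energy evaluations it makes on each draw. We determine the worst-case exchange rate between the two. We consider densities on $\R^d$ with a black-box $\kappa$-smooth energy and sub-Gaussian tails at unit scale, for large $d$ and $\kappa\le 2^d$, and we allow unlimited training and computation. With $s^{d/2}$ bits of memory and $k^{d/2}$ queries per draw, where $s$ and $k$ exceed a universal constant, the threshold for sampling is $sk\log k\asymp\kappa$. A constant factor above it, total variation error $2^{-d}$ is achievable. A constant factor below it, every sampler has error at least $1-2^{-d}$ on some target. The same threshold governs the estimation of noised scores. It is attained by a diffusion sampler that uses a buffer of target samples at high noise and a two-round refinement of the weights of denoising energy matching at low noise. If the target also satisfies a log-Sobolev inequality with unit constant, score estimation without training at the worst noise level costs $\kappa^{d/4}$ queries, up to a factor $d^{O(d)}$. For these targets, when $\kappa$ exceeds a fixed power of $d$, trained tables that use public randomness outperform every estimator based on a buffer of the same size.
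\end{abstract}

\section{Introduction}

Neural samplers are trained once on an energy $\gE$ and then produce many independent draws from $\mu\propto e^{-\gE}$. They divide the work in different ways. Iterated Denoising Energy Matching (iDEM) of Akhound-Sadegh et al.~\cite{idem} estimates the noised score from $K$ Gaussian probes of the energy and distills these estimates into a network, which then runs without the energy. Other samplers call $\nabla\gE$ inside the network~\cite{pis,dds}, and such calls matter a great deal in practice~\cite{notrick}. Ordinary diffusion models use data and no energy at all.

The authors of iDEM asked whether a sampler trained on $\gE$ and $\nabla\gE$ can be both scalable and mode-covering. Query lower bounds~\cite{glr,hz} show that the \emph{first} sample can be exponentially expensive. They do not address amortization, whose premise is that a large cost may be paid once. The question that remains is:

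\begin{quote}
\emph{If training is free, how much must a sampler remember, and how often must it still call the energy, to cover the modes of $\mu$?}
\end{quote}

\xhdr{Present work}
We answer this question in the worst case over black-box $\kappa$-smooth energies confined at unit scale, for large $d$ and $\kappa\le2^d$, up to factors $C^d$ in the two budgets. Our starting point is the comparison in~\cite[Figure~2]{idem} between two estimators of the score, one from target samples and one from energy probes. At noise level $\sigma\in[\kappa^{-1/2},1]$, about $\sigma^{-d}$ samples suffice for the first and about $(\kappa\sigma^2)^{d/2}$ probes for the second. The product of these costs does not depend on $\sigma$.

We show that there is essentially no third option. A second round of probes saves a logarithm per dimension. Beyond that, no denoiser can use less of both resources, however it is trained (Theorem~\ref{thm:level}). The resulting product law holds for every sampler, whether or not it uses diffusion (Theorem~\ref{thm:product}). In the worst case, a trained network is therefore worth no more than a buffer of target samples.

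We then consider log-Sobolev targets, which Markov chains sample with polynomially many queries. For $\kappa$ above a power of $d$, their scores remain exponentially expensive under arbitrary training (Theorem~\ref{thm:lsi}), but training now provably beats a buffer (Theorem~\ref{thm:tables}). Table~\ref{tab:summary} collects the thresholds. The bounds in its last row do not match.

\begin{table}[t]
\centering
\caption{Thresholds up to universal constants, for $s^{d/2}$ bits and $k^{d/2}$ queries per call. Here $d,s,k$ exceed a universal constant and $\kappa\le2^d$. Scores are taken at the worst noise level. The last upper bound uses public randomness.}
\label{tab:summary}
\begin{tabular}{@{}lllll@{}}
\toprule
Task & Targets & Memory & Necessary & Sufficient\\
\midrule
Sampling & smooth & trained & $sk\log k\gtrsim\kappa$ & $sk\log k\gtrsim\kappa$\\
Scores & smooth & trained & $sk\log k\gtrsim\kappa$ & $sk\log k\gtrsim\kappa$\\
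Scores & smooth, log-Sobolev & none, or $k^{d/2}$ samples & $k\gtrsim\kappa^{1/2}/d^{9}$ & $k\gtrsim\kappa^{1/2}$\\
Scores & smooth, log-Sobolev & trained, $s=k$ & $k\gtrsim\kappa^{1/3}/d^{6}$ & $k\gtrsim\kappa^{3/7}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and preliminaries}

Throughout, $d$ exceeds a universal constant and $1\le\kappa\le2^d$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $B(x,\rho)$ for a closed ball and $\varphi_\sigma$ for the density of $\gN(0,\sigma^2I)$. Non-integer budgets are rounded down.

\subsection{Targets and budgets}

Let $\gP(\kappa)$ be the set of probability densities $\mu\propto e^{-\gE}$ on $\R^d$ with $\gE\in C^2$ and
\[
\sup_x\|\nabla^2\gE(x)\|_{\rm op}\le\kappa,\qquad \int e^{|x|^2/4}\,d\mu\le2^d .
\]
The second condition fixes the length scale. Neither condition limits the number of modes directly. The subclass $\gP_{\rm LS}(\kappa)$ consists of the targets that also satisfy the log-Sobolev inequality $\Ent_\mu(F^2)\le2\int|\nabla F|^2d\mu$.

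\xhdr{Schemes}
An \emph{$(S,K)$-scheme} has two parts. A training map, possibly randomized, receives a complete description of the target and returns $S$ bits. A run-time procedure reads these bits, uses fresh randomness, and makes at most $K$ adaptive queries $x\mapsto(\gE(x),\nabla\gE(x))$ per call. Computation is free. Both parts may read a public random sequence that is independent of the target. Our lower bounds allow this sequence, and among our upper bounds only Theorem~\ref{thm:tables} uses it. The model includes every finite-precision network of a fixed architecture, with or without energy calls and corrector steps.

The error of a sampler is $\E\,\TV(\nu,\mu)$, where $\nu$ is the law of its output \emph{given the memory and the public sequence}. This is the law of its independent draws, so replaying stored samples has error $1$.

\subsection{Noised scores}

Let $Y=X+\sigma\xi$, with $X\sim\mu$ and $\xi\sim\gN(0,I)$ independent. Then $Y$ has density $p_\sigma=\mu*\varphi_\sigma$, and
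\[
\sigma\nabla\log p_\sigma(y)=m(y):=\int\frac{x-y}{\sigma}\,q_y(x)\,dx,
\qquad q_y(x)=\frac{\mu(x)\varphi_\sigma(x-y)}{p_\sigma(y)} .
\]
A \emph{denoiser} is a scheme that receives $y$ and returns an estimate $\hat m(y)$. It may depend on $\sigma$. Its error is
\[
\Err_\sigma=\E|\hat m(Y)-m(Y)|^2,
\]
averaged over all randomness. Since $m(Y)=-\E[\xi\mid Y]$, the estimate $0$ has error at most $d$.

\section{Buffered energy matching}

An importance sampler for the posterior $q_y$ faces two obstacles.
\begin{enumerate}[label=\textbf{(C\arabic*)},nosep]
\item At high noise, Gaussian probes around $y$ rarely land where $\mu$ is large.
\item At low noise, stored samples from $\mu$ rarely land near $y$.
\end{enumerate}
We first combine the two proposals, then improve the probes, and finally turn the scores into a sampler. All proofs are in the appendices.

\subsection{Pooling the buffer and the probes}

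Set $R=6\sqrt d$. Given independent points $x_i$ whose densities sum to $\lambda$, define
\begin{equation}\label{eq:est}
\hat m(y)=\frac{\sum_iw_i\,(x_i-y)/\sigma}{\sum_iw_i},\qquad
w_i=\mathbf 1\{|x_i-y|\le R\sigma\}\,\frac{q_y(x_i)}{\lambda(x_i)},
\end{equation}
with $\hat m=0$ if all weights vanish. The weights are needed only up to a common factor.

For $N$ samples from $\mu$ and $K$ probes from $\gN(y,\sigma^2I)$, we have $\lambda=N\mu+K\varphi_\sigma(\cdot-y)$. This is the balance heuristic of Veach and Guibas~\cite{vg}. When $K=0$, it is the empirical denoiser with a cutoff. When $N=0$, it has the weights $w_i\propto e^{-\gE(x_i)}$ of iDEM, applied to displacements instead of forces. The partition function is needed only if both $N$ and $K$ are positive.

The two importance ratios are linked by the identity
\[
\frac{q_y(x)}{\mu(x)}\cdot\frac{q_y(x)}{\varphi_\sigma(x-y)}=\frac{q_y(x)}{p_\sigma(y)} .
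\]
On the right, smoothness bounds the numerator from above, and confinement bounds the denominator from below at typical $y$. So (C1) and (C2) cannot both be at their worst at the same point.

\begin{proposition}\label{prop:pool}
Let $\mu\in\gP(\kappa)$. The pooled estimator has $\Err_\sigma\le20^{-d}$ if
\[
N\ge\bigl(C(1+\sigma^{-2})\bigr)^{d/2}\qquad\text{or}\qquad K\ge\bigl(C(1+\kappa\sigma^2)\bigr)^{d/2}.
\]
With a larger $C$, this holds at every $\sigma>0$ if $N,K\ge C^{d/2}$ and $NK\ge(C\kappa)^{d/2}$.
\end{proposition}

\subsection{A second round of probes}

A narrow well that carries much mass must be deep, and smoothness then makes it visible from beyond its thermal width. To exploit this, we query $\gE$ and $\nabla\gE$ on a coarse grid around $y$. We then draw the probes from the resulting piecewise log-linear approximation of $q_y$.

\begin{proposition}\label{prop:two}
If $k\ge C$ and $k\log k\ge C(1+\kappa\sigma^2)$, then a denoiser with no memory and $k^{d/2}$ queries, made in two rounds, has $\Err_\sigma\le20^{-d}$ on $\gP(\kappa)$.
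\end{proposition}

\subsection{From scores to samples}

The following reduction is of a standard kind~\cite{chen,benton}. Our budgets permit very small steps, which gives a short proof. Put $h=16^{-d}$, $v_j=(1-h)^j/h$ and $L=\lceil h^{-1}\log(\kappa/h^2)\rceil\le17^d$. Start from $y_0\sim\gN(0,v_0I)$ and iterate
\begin{equation}\label{eq:rev}
y_{j+1}=y_j+h\sqrt{v_j}\,\hat m_j(y_j)+\sqrt{hv_{j+1}}\;\xi_j,\qquad 0\le j<L,
\end{equation}
where $\hat m_j$ is a denoiser at level $\sqrt{v_j}$ and the $\xi_j$ are independent standard Gaussians.

\begin{proposition}\label{prop:rev}
Let $\mu\in\gP(\kappa)$. If the denoisers $\hat m_j$, which may share one memory, each have error at most $16^{-d}$, then the sampler that returns $y_L$ has error at most $2^{-d}$.
\end{proposition}

\section{Optimality results}

\subsection{Main results}

\begin{theorem}[Remember or search]\label{thm:level}
Let $S=s^{d/2}$ and $K=k^{d/2}$ with $s,k\ge2$, and let $\sigma>0$.
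\begin{enumerate}[label=(\alph*),nosep]
\item Suppose $s,k\ge C$. If $s\ge C/\sigma^2$ \textbf{or} $k\log k\ge C\kappa\sigma^2$, then some $(S,K)$-denoiser has $\Err_\sigma\le16^{-d}$ on all of $\gP(\kappa)$.
\item If $s\le c/\sigma^2$ \textbf{and} $k\log k\le c\kappa\sigma^2$, then every $(S,K)$-denoiser has $\Err_\sigma\ge cd$ on some target in $\gP(\kappa)$.
\end{enumerate}
\end{theorem}

At a single noise level, two insufficient budgets thus do not combine into a sufficient one. A diffusion sampler must cross all levels, and it can change resource at $\sigma^2\asymp1/s$. No other kind of sampler does better.

\begin{theorem}[Product law]\label{thm:product}
Let $S=s^{d/2}$ and $K=k^{d/2}$ with $s,k\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s,k\ge C$ and $sk\log k\ge C\kappa$, then an $(S,K)$-sampler of the form \eqref{eq:rev} has error at most $2^{-d}$ on all of $\gP(\kappa)$. Its memory is a list of rounded independent samples from $\mu$.
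\item If $sk\log k\le c\kappa$, then every $(S,K)$-sampler has error at least $1-2^{-d}$ on some target in $\gP(\kappa)$.
\end{enumerate}
\end{theorem}

The lower bounds hide many narrow wells of equal mass. There are too many to store, and each is too small to find. The difficulty is that the memory could encode one well in terms of others, so that one discovery leads to the next. We rule this out by running the scheme many times with a fixed memory string and showing that many discoveries have probability far below $2^{-S}$. The hard targets have a known partition function, and the proofs allow queries for derivatives of any order.

\subsection{Fast-mixing targets}

Targets in $\gP_{\rm LS}(\kappa)$ can be sampled with $\mathrm{poly}(\kappa,d)$ queries and no memory~\cite{ac}. We ask two questions about their scores.

\xhdr{Q1: Whether fast mixing makes scores cheap}
For large $\kappa$ it does not, even with arbitrary training and exact samples. We connect the hidden wells by thin tubes. A Markov chain then reaches a random well quickly, but a prescribed well stays hard to reach.

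\begin{theorem}\label{thm:lsi}
Let $K=k^{d/2}$ with $k\ge2$, and let $S,N\ge0$. Suppose that
\[
k\le\kappa\sigma^2/d^9\qquad\text{and}\qquad(S+1)(N+K)\le(d^9\sigma^2)^{-d/2}.
\]
Then every $(S,K)$-denoiser has $\Err_\sigma\ge cd$ on some target in $\gP_{\rm LS}(\kappa)$, even if each call also receives $N$ fresh exact samples from the target.
\end{theorem}

\xhdr{Q2: Whether training can beat a buffer}
Here it can. A Markov chain with public seeds defines a huge buffer that need not be stored. Finding the entries near $y$ amounts to inverting the map from seeds to samples, and the time--memory tables of Hellman~\cite{hellman} and Fiat and Naor~\cite{fn} solve that problem.

\begin{theorem}\label{thm:tables}
If $s,k\ge C$ and $sk^{1/3}\ge C/\sigma^2$, then some $(s^{d/2},k^{d/2})$-denoiser with public randomness has $\Err_\sigma\le16^{-d}$ on all of $\gP_{\rm LS}(\kappa)$.
\end{theorem}

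\begin{corollary}\label{cor}
Consider $\gP_{\rm LS}(\kappa)$ at the worst noise level, with $K=k^{d/2}$ and $k\ge2$.
\begin{enumerate}[label=(\alph*),nosep]
\item With $S=0$, error $16^{-d}$ is achievable if $k\ge C\sqrt\kappa$. The error is at least $cd$ if $k\le\sqrt\kappa/(2d^9)$, even with a buffer of $K$ exact samples.
\item With $S=K$ and public randomness, error $16^{-d}$ is achievable if $k\ge C\kappa^{3/7}$. The error is at least $cd$ if $k\le\kappa^{1/3}/(2d^6)$.
\end{enumerate}
In particular, for $d^{127}\le\kappa\le2^d$ there is a query budget $K$ at which $K$ trained bits suffice and $K$ stored samples do not.
\end{corollary}

\section{Related work}

\xhdr{Monte Carlo scores}
Energy-based estimators appear in~\cite{idem,rdmc,bnem}, and estimators built from batches of data in~\cite{stf,niedoba}. Target score matching~\cite{tsm} and control variate score matching~\cite{cvsm} reduce variance by mixing displacement and force \emph{labels}. Proposition~\ref{prop:pool} mixes the \emph{proposals}. Its proof uses the truncation idea of Chatterjee and Diaconis~\cite{cd}. Correcting a piecewise approximation by Monte Carlo, as in Proposition~\ref{prop:two}, is also an established technique; see~\cite{hb}.

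\xhdr{Sampling lower bounds}
Hidden wells underlie the exponential bounds of Ge, Lee and Risteski~\cite{glr} and of He and Zhang~\cite{hz}. The latter is the closest work to ours. At constant accuracy it gives a lower bound of the form $(c\kappa/\log\kappa)^{(d-1)/2}$ and an upper bound $\kappa^{O(d)}$, for algorithms without target-dependent memory. We borrow its device of a well sunk into a plateau. A single well is cheap to remember, so that bound does not apply to trained samplers. Theorem~\ref{thm:product} has the same form when $s$ is constant and determines the rest of the trade-off.

\xhdr{Samples, scores and learning}
Koehler, Lee and Vuong~\cite{klv} show that few stored samples suffice to initialize a Markov chain for a mixture of few fast-mixing components. Risteski and Vuong~\cite{rv} prove computational hardness of learning to sample Ising models. Xun and Price~\cite{xp} bound the number of calls to a \emph{given} score oracle, whereas we bound the cost of implementing one. A separation between learning a distribution and learning its score appears in~\cite{easier}.

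\xhdr{Preprocessing in cryptography}
Time--memory trade-offs for function inversion go back to Hellman~\cite{hellman}, with a lower bound by Yao~\cite{yao} and a general upper bound by Fiat and Naor~\cite{fn}. Removing advice by solving many instances at once is a known method in that literature~\cite{cglq}. Aronov et al.~\cite{aronov} use function inversion to search implicit point sets, and Theorem~\ref{thm:tables} applies this idea to a buffer.

\section{Conclusion}

For black-box smooth energies confined at unit scale, with $d$ large and $\kappa\le2^d$, the worst-case price of amortized sampling is $sk\log k\asymp\kappa$. A buffer of target samples and energy-weighted probes attain it.

The result has three limits. It is sharp only up to factors $C^d$. It does not charge for computation or training, and producing the buffer can itself be exponentially expensive~\cite{hz}. It also does not constrain samplers that exploit a short formula for the energy, such as a pair potential. For log-Sobolev targets we have not closed the gap between the exponents $1/3$ and $3/7$, which resembles the long-standing gap for function inversion~\cite{ck}.

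\section*{Impact statement}
This work is theoretical. Its bounds indicate that efficiency guarantees for multimodal samplers must rest on structure beyond smoothness and confinement.

\appendix

\section{Proofs of propositions and upper bounds}\label{app:upper}

Put $u=1000^{-d}$. By Markov's inequality, $\Prob(|X|>R)$ and $\Prob(|\xi|>R)$ are at most $2^de^{-9d}\le u$. By Cauchy--Schwarz,
\begin{equation}\label{eq:tail}
2\,\E\bigl[|\xi|^2\mathbf 1\{|\xi|>R\}\bigr]\le2\sqrt{3d^2u}\le30^{-d}.
\end{equation}
We will often use $\mathrm{vol}\,B(0,\rho\sqrt d)\le(2\pi e\rho^2)^{d/2}$.

\begin{lemma}\label{lem:is}
Fix $y$ and write $z=(x-y)/\sigma$. Suppose $\lambda>0$ on $\{|z|\le R\}$. Let $b(y)$ be the $q_y$-probability that $|z|>R$ or $q_y/\lambda>u^2$. Then \eqref{eq:est} satisfies
\[
\E|\hat m(y)-m(y)|^2\le4R^2\bigl(2u+5b(y)\bigr)+2\int_{|z|>R}|z|^2q_y\,dx .
\]
\end{lemma}

\begin{proof}
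Let $g$ be a scalar or vector function with $|g|\le1$ on $\{|z|\le R\}$, and let $T(g)=\sum_iw_ig(x_i)$. Its mean is $\int_{|z|\le R}gq_y$. Split the sum according to whether $q_y/\lambda\le u^2$. By independence, the first part has variance at most $\int_{q_y/\lambda\le u^2}q_y^2/\lambda\le u^2$. The second part has expected norm at most $b=b(y)$. Hence $\E|T(g)-\E T(g)|\le u+2b$.

Let $m_R=\E T(z)$. Both $\hat m$ and $m_R$ have norm at most $R$, and
\[
\hat m-m_R=\hat m\,(1-T(1))+T(z)-m_R .
\]
Since $|1-\E T(1)|\le b$, we get $\E|\hat m-m_R|\le R(2u+5b)$, and so $\E|\hat m-m_R|^2\le2R^2(2u+5b)$. Finally, $|m-m_R|^2\le\int_{|z|>R}|z|^2q_y$.
\end{proof}

Averaging over $Y$ and using \eqref{eq:tail}, we see that $\E\,b(Y)\le3u$ implies $\Err_\sigma\le20^{-d}$.

\begin{proof}[Proof of Proposition~\ref{prop:pool}]
The event $p_\sigma(Y)<u\,\varphi_{\sqrt{1+\sigma^2}}(Y)$ has probability at most $u$. We work outside it and assume $|X|,|\xi|\le R$, which excludes probability at most $3u$ in total. Since $|Y|^2\le(1+\sigma^2)(|X|^2+|\xi|^2)$,
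\[
\frac{q_Y(X)}{\mu(X)}=\frac{\varphi_\sigma(\sigma\xi)}{p_\sigma(Y)}\le u^{-1}e^{R^2}(1+\sigma^{-2})^{d/2}.
\]
Next, $-\log q_y$ has Hessian at most $\beta I$, where $\beta=\kappa+\sigma^{-2}$. For every $x$,
\[
1\ge q_y(x)\int e^{\nabla\log q_y(x)\cdot v-\beta|v|^2/2}\,dv\ge q_y(x)(2\pi/\beta)^{d/2}.
\]
Therefore
\[
\frac{q_Y(X)}{\varphi_\sigma(X-Y)}\le e^{R^2/2}(1+\kappa\sigma^2)^{d/2}.
\]
Under either hypothesis, $q_Y(X)/\lambda(X)\le u^2$. Thus $\E\,b(Y)\le3u$.

For the last claim, use the buffer condition if $\sigma\ge1$ and the probe condition if $\sigma^2\le1/\kappa$. In between, $(1+\sigma^{-2})(1+\kappa\sigma^2)\le4\kappa$, so one of the two conditions holds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
In the variable $z$, the posterior is proportional to $e^{-U}$, where $U(z)=\gE(y+\sigma z)+|z|^2/2$. Its Hessian has norm at most $\beta=1+\kappa\sigma^2$. Let $\ell^2=\min\{1,(\log k)/\beta\}$ and tile space by cubes of side $\ell$. The cubes that meet $B(0,R)$ lie in $B(0,7\sqrt d)$, so there are at most $(C/\ell)^d\le k^{d/2}/2$ of them. Query their centers.

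On each of these cubes, let $\widehat U$ be the first-order Taylor polynomial of $U$ at the center. Then $|U-\widehat U|\le\beta\ell^2d/8\le(d/8)\log k$. Let $g$ be the probability density proportional to $e^{-\widehat U}$ on the union of the cubes. On this union the posterior is at most $k^{d/4}g$.

Draw $\lfloor k^{d/2}/2\rfloor$ points from $g$, query them, and apply \eqref{eq:est}. On $\{|z|\le R\}$ we have $q_y/\lambda\le3k^{-d/4}\le u^2$. Hence $\E\,b(Y)\le u$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rev}]
Let $Y_j=X+W_{v_j}$ for an independent Brownian motion $W$. This sequence is a Markov chain. Put $z=(X-Y_j)/\sqrt{v_j}$ and $m=\E[z\mid Y_j]$. Given $(X,Y_j)$, the next point has law $\gN(Y_j+h\sqrt{v_j}\,z,\,hv_{j+1}I)$.

Condition on $Y_j$, the memory and the denoiser's randomness. Let $V=\sqrt{h/(1-h)}\,(z-m)$, which is conditionally centered. The KL divergence of the true transition from that of \eqref{eq:rev} equals
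\[
\KL\bigl(\mathrm{law}(V)*\gN(0,I)\,\big\|\,\gN(0,I)\bigr)+\frac{h}{2(1-h)}|\hat m_j-m|^2 .
\]
The first term is at most the corresponding $\chi^2$-divergence, $\E[e^{V\cdot V'}\mid Y_j]-1$, where $V'$ is a conditionally independent copy of $V$. We have $\E[V\cdot V'\mid Y_j]=0$ and $e^t-1-t\le t^2e^{|t|}$. Unconditionally $z$ is standard Gaussian, so Jensen's inequality gives $\E\exp(|z-m|^2/(16d))\le C$. The first term therefore has mean at most $Ch^2d^2$. By convexity, averaging over the denoiser's randomness only reduces the divergence.

The initial divergence is at most $\E|X|^2/(2v_0)\le2dh$. Since $Lh\le Cd$, the chain rule bounds the divergence between the two chains, averaged over the memory, by
\[
2dh+L\,(Ch^2d^2+h\,16^{-d})\le Cd^316^{-d}.
\]
For the last noise level $v_L\le h/\kappa$, convexity and smoothness give
\[
\KL(\mu\,\|\,p_{\sqrt{v_L}})\le\E\bigl[\gE(X+\sqrt{v_L}\,\xi)-\gE(X)\bigr]\le\kappa v_Ld/2\le hd/2 .
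\]
Pinsker's inequality now bounds the error by $Cd^{3/2}4^{-d}\le2^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:level}(a) and \ref{thm:product}(a)]
Proposition~\ref{prop:two} covers $\sigma^2\le1/\kappa$. A buffer is thus needed only for $\sigma\ge2^{-d/2}$, where Proposition~\ref{prop:pool} with $K=0$ uses $N\le e^{Cd^2}$ points.

We first show that rounding is harmless. Clip each coordinate to $[-2^d,2^d]$ and round it to precision $2^{-d^3}$. This takes at most $2d^4N\le2^dN$ bits. Clipping occurs with probability at most $N2^de^{-4^d/4}$. Otherwise each point moves by at most $\eta=\sqrt d\,2^{-d^3}$. The density of $Y$ is at most $(2\pi\sigma^2)^{-d/2}$, so some point crosses the cutoff in \eqref{eq:est} with probability at most $NC^d\eta/\sigma$. If none does, the weights $\varphi_\sigma(x_i-Y)$ change by factors $1+O(R\eta/\sigma)$ and the labels change by at most $\eta/\sigma$. Since $|\hat m|\le R$ always, the mean-square change in $\hat m$ is at most $e^{-d^3/2}$. The error stays below $16^{-d}$. Together with Proposition~\ref{prop:two}, this proves Theorem~\ref{thm:level}(a).

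For Theorem~\ref{thm:product}(a), set $\sigma_*^2=\max\{C_1/s,1/\kappa\}$ for a large constant $C_1$. One rounded buffer of at most $S$ bits serves all $\sigma\ge\sigma_*$. For $\sigma<\sigma_*$, the hypotheses let us apply Proposition~\ref{prop:two} with $k/289$ in place of $k$. The $L\le17^d$ steps then make at most $K$ queries in total, and Proposition~\ref{prop:rev} applies.
\end{proof}

\section{Proofs of the lower bounds}

We use random targets and bound the average error. We may therefore fix the public random sequence.

\subsection{Few wells can be located}

Let $\tau\le1/8$, and put
\[
\delta=8^{-d},\qquad\theta=1/100,\qquad r=\tau/(1000\sqrt k).
\]
Choose a maximal set $c_1,\dots,c_n\in B(0,\sqrt d/2)$ with pairwise distances greater than $8\tau\sqrt d$. The balls $T_i=B(c_i,4\tau\sqrt d)$ are disjoint and lie in $B(0,\sqrt d)$. Comparing volumes gives $(16\tau)^{-d}\le n\le(4\tau)^{-d}$. Let $b_i$ be independent and uniform in $B(c_i,\tau\sqrt d)$. The $i$th \emph{well} is $B(b_i,r\sqrt d)$.

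Both hard families are built from independent random \emph{objects}, one for each $i$. Object $i$ determines $b_i$ and a closed set $O_i$. The energy near $x$ is a fixed function of those objects for which $x\in O_i$. If exact samples are supplied, the target will be a mixture with fixed weights. Each component will then depend on at most one object, and the components of any one object will have total weight at most $1/n$.

Fix $I\subset[n]$ and a sampler with $S$ bits, $K$ queries and $N$ exact samples per call. Given the target and the memory, call $i\in I$ \emph{located} if the output lies in $B(b_i,\theta\tau\sqrt d)$ with probability at least $\delta/|I|$. Let
\[
\pi_I=\sup_x\sum_{i\in I}\Prob(x\in O_i),\qquad \rho=K\pi_I+N|I|/n+\theta^d .
\]

\begin{lemma}\label{lem:locate}
If $\rho\le\delta^2/100$ and $|I|\ge4(S+2d)/\delta$, then for every training map the expected fraction of $I$ that is located is at most $2\delta$.
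\end{lemma}

\begin{proof}
Condition on the objects outside $I$. Fix a memory string that does not depend on the remaining objects, and run the sampler $M=\lceil|I|/\delta\rceil$ times independently. We may assume that each call draws its $N$ samples first, makes exactly $K$ queries, and then outputs a point. Number all these steps consecutively.

Say that a step \emph{touches} $i\in I$ if it is a sample from a component of object $i$, a query in $O_i$, or an output in $B(b_i,\theta\tau\sqrt d)$. In these three cases let $\rho_t$ equal $|I|/n$, $\pi_I$ or $\theta^d$, so that $\sum_t\rho_t=M\rho$. For a sample step, or for a query or output at any fixed point, the touching probabilities sum over $i$ to at most $\rho_t$. For outputs this holds because a ball of radius $\theta\tau\sqrt d$ meets at most one ball $B(c_i,\tau\sqrt d)$.

An index is \emph{discovered} at the first step that touches it. We claim that
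\begin{equation}\label{eq:disc}
\Prob(\text{at least $j$ discoveries})\le(M\rho)^j/j!\,.
\end{equation}
Order the discoveries by step, and then by index. For a candidate list $(t_1,i_1),\dots,(t_j,i_j)$ with distinct indices, define a fictitious run. It uses object $i_l$ in its answers from step $t_l$ onward and never uses any other object of $I$. A sample from an unused object is answered by $0$. If the list gives the first $j$ discoveries of the true run, the two runs have the same answers before step $t_j$. In that case, step $t_l$ of the fictitious run touches $i_l$ for every $l$.

In the fictitious run, the point chosen at step $t$ is independent of the objects not used before $t$. Fix the number $g_t$ of list entries at each step, and sum over the choices of indices, starting with the last step. By independence of the objects, the sum over sets of $g_t$ new indices of the conditional probability that all are touched is at most $\rho_t^{g_t}/g_t!$. This also holds at sample steps, which touch at most one index. Summing $\prod_t\rho_t^{g_t}/g_t!$ over $\sum_tg_t=j$ proves \eqref{eq:disc}.

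Take $j=\lceil\delta|I|/4\rceil\ge S+2d$. The right side of \eqref{eq:disc} is at most $(8e\rho/\delta^2)^j\le4^{-j}$.

Now suppose that, for a given target, the fixed string locates at least $\delta|I|$ indices. Each of them is touched by some output with probability at least $1-e^{-1}>1/2$. With probability at least $1/3$, at least a quarter of them are touched, which makes at least $j$ discoveries. Such targets therefore have probability at most $3\cdot4^{-j}$. By a union bound, the probability that any memory string locates at least $\delta|I|$ indices is at most $3\cdot2^S4^{-j}\le\delta$. The lemma follows.
\end{proof}

\begin{lemma}\label{lem:denoise}
Suppose that the target is always a mixture in which $n$ components, of equal weight and total weight at least $1-1/d$, are supported in the $n$ respective wells. Suppose that $[n]$ has a fixed partition into sets $I$ that satisfy the hypotheses of Lemma~\ref{lem:locate}. Then every denoiser with these budgets at level $\sigma=\tau$ has error greater than $10^{-6}d$, with probability at least $1-6\delta$ over the target and the memory.
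\end{lemma}

\begin{proof}
Fix a target and a memory for which the error is at most $10^{-6}d$, and put $\hat x(y)=y+\sigma\hat m(y)$. Let $G$ be the event that $X$ comes from a well component and $|\xi|\le2\sqrt d$. Then $\Prob(G^c)\le2/d$. On $G$, the point $Y$ lies in the ball $T_i$ of that well.

Consider the rule that returns $b_i$ if $Y\in T_i$, and returns $Y$ if $Y$ is in no $T_i$. It is within $r\sqrt d$ of $X$ on $G$, and within $\sigma(|\xi|+5\sqrt d)$ of $X$ always. Hence
\[
\E\bigl|X-\E[X\mid Y]\bigr|^2\le r^2d+C\sigma^2\sqrt d\le2\cdot10^{-6}\sigma^2d .
\]
By orthogonality, $\E|\hat x(Y)-X|^2\le3\cdot10^{-6}\sigma^2d$. So $|\hat x(Y)-X|>\theta\sigma\sqrt d/2$ has probability at most $0.12$.

It follows that, with probability at least $1/2$, the point $X$ comes from some well $i$, with $Y\in T_i$ and $|\hat x(Y)-b_i|\le\theta\tau\sqrt d$. For at least $n/3$ indices $i$, this has conditional probability at least $1/4$ given well $i$. The conditional density of $Y$ is at most $(2\pi\sigma^2)^{-d/2}\le7^d/\mathrm{vol}(T_i)$. For these $i$, a uniform point $y\in T_i$ therefore satisfies $|\hat x(y)-b_i|\le\theta\tau\sqrt d$ with probability at least $7^{-d}/4\ge\delta$.

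For each $I$, consider the sampler that picks $i\in I$ and $y\in T_i$ uniformly and returns $\hat x(y)$. Together these samplers locate at least $n/3$ indices. By Lemma~\ref{lem:locate}, the expected number located is at most $2\delta n$. Markov's inequality finishes the proof.
\end{proof}

\subsection{Isolated wells}

\begin{proof}[Proof of Theorems~\ref{thm:level}(b) and \ref{thm:product}(b)]
Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. With $D=d\log(2^{11}\tau/r)$, define
\[
\gE_0(x)=|x|^2\Bigl(1-\psi\Bigl(\frac{|x|^2}{2d}\Bigr)\Bigr),\qquad
\gE(x)=\gE_0(x)-D\sum_{i=1}^n\psi\Bigl(\frac{|x-b_i|^2}{r^2d}\Bigr).
\]
Here $O_i$ is the $i$th well. The wells are disjoint and lie where $\gE_0=0$. They therefore have equal mass, and the partition function $\mathcal Z$ does not depend on the $b_i$. Moreover,
\[
\|\nabla^2\gE\|_{\rm op}\le C+\frac{CD}{r^2d}\le\frac{Ck\log k}{\tau^2}.
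\]
Each well contains a cube of side $r$ on which $\gE=-D$, so $\mathcal Z\ge ne^Dr^d\ge128^d$. Since $\gE_0\ge|x|^2-2d$, we have $\int e^{|x|^2/4-\gE_0}\le16^d$. Thus the mass outside the wells is at most $\delta$, and $\int e^{|x|^2/4}d\mu\le e^{d/4}+\delta\le2^d$.

Suppose now that, for a small constant $c_1$,
\begin{equation}\label{eq:tau}
s\le c_1/\tau^2\qquad\text{and}\qquad k\log k\le c_1\kappa\tau^2 .
\end{equation}
Then $\tau\le1/8$, $\mu\in\gP(\kappa)$, and $n\ge4(S+2d)/\delta$. Take $I=[n]$ and $N=0$. A given point can belong to only one well, so $\pi_I\le(r/\tau)^d$ and $\rho\le1000^{-d}+100^{-d}\le\delta^2/100$. Both lemmas apply.

Taking $\tau=\sigma$, Lemma~\ref{lem:denoise} proves Theorem~\ref{thm:level}(b).

For Theorem~\ref{thm:product}(b), take $\tau^2=c_1/s$. Then \eqref{eq:tau} holds if $sk\log k\le c_1^2\kappa$. Let $A$ be the union of the wells that are not located. Each has $\nu$-mass below $\delta/n$, so $\nu(A)\le\delta$. By Lemma~\ref{lem:locate}, $\E\,\mu(A)\ge1-3\delta$. The average error is at least $1-4\delta\ge1-2^{-d}$.
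\end{proof}

\subsection{Connected wells}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
We build a target at noise level $\tau=d^4\sigma$ and then shrink space by the factor $d^4$. This leaves $\Err$ unchanged. The hypotheses give $\tau\le d^{-1/2}$, $1/r\le2^{d/2}$ and $\log n\le Cd^2$.

\xhdr{The target}
Let $a=d^3$. Let $\zeta$ have density proportional to $(1-|z|^2/d)_+^{a}$, and let $g$ be the Gaussian density proportional to $e^{-a|z|^2/d}$. The first function is at most the second, and the ratio of their integrals is
\[
\frac{a^{d/2}\,\Gamma(a+1)}{\Gamma(a+1+d/2)}\ge\Bigl(\frac{a}{a+1+d/2}\Bigr)^{d/2}\ge\frac12 .
\]
So the density of $\zeta$ is at most $2g$.

Let $f(1),\dots,f(n)$ be independent and uniform in $[n]$, independent of the $b_i$. Object $i$ is the pair $(b_i,f(i))$. With $U$ uniform on $[0,1]$ and independent of $\zeta$, let $\mu$ be the following mixture, and let $\gE=-\log\mu$.
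\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Component & Law & Weight\\
\midrule
well $i$ & $b_i+r\zeta$ & $(1-1/d)/n$\\
tube $i$ & $(1-U)c_{f(i)}+Ub_i+r\zeta$ & $1/(4dn)$\\
spoke $l$ & $Uc_l+r\zeta$ & $1/(4dn)$\\
funnel & $(r+(1-r)U)\zeta$ & $1/(4d)$\\
floor & $g$ & $1/(4d)$\\
\bottomrule
\end{tabular}
\end{center}
All components except the floor are supported in $B(0,\sqrt d)$. The moment condition thus holds, both before and after shrinking. The set $O_i$ is the closed $r\sqrt d$-neighborhood of the segment $[c_{f(i)},b_i]$.

\xhdr{Smoothness}
Apart from the floor, $\mu$ is a mixture of translates of the law of $t\zeta$, with $r\le t\le1$. Each such density $\chi$ has height at most $H=e^{Cd^2}$. Direct differentiation gives
\[
\|\nabla^j\chi\|\le\bigl(Ca/(r\sqrt d)\bigr)^jH^{j/a}\chi^{1-j/a},\qquad j=1,2.
\]
By concavity, the same bound holds for the non-floor part of $\mu$. On $B(0,\sqrt d)$, the floor ensures $\mu\ge e^{-2a}$, and $\|\nabla^jg\|\le(Ca/\sqrt d)^jg$. Hence $\|\nabla^j\mu\|\le(Ca/(r\sqrt d))^j\mu$ on this ball. Outside it, $\nabla^2\gE=(2a/d)I$. So $\|\nabla^2\gE\|_{\rm op}\le Cd^5/r^2$ everywhere. After shrinking, the bound is $Cd^{13}/r^2\le Cd^5k/\sigma^2\le\kappa$.

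\xhdr{The log-Sobolev inequality}
Except with probability $n/(d^3)!\le\delta$, every value of $f$ is taken at most $d^3$ times. We work on this event. Write $\mathcal D(\nu)=\int|\nabla F|^2d\nu$ for a smooth bounded test function $F$.

The law of $\zeta$ and the floor are $1$-strongly log-concave. By the Bakry--\'Emery criterion and tensorization~\cite{bgl}, the floor and the pair $(U,\zeta)$ have log-Sobolev constants at most $C$. Every component other than the floor is the law of $\Phi(U,\zeta)$ for a $C\sqrt d$-Lipschitz map $\Phi$. So each component $\nu$ satisfies $\Ent_\nu(F^2)\le Cd\,\mathcal D(\nu)$ and $\mathrm{Var}_\nu F\le Cd\,\mathcal D(\nu)$.

For a tube, a spoke or the funnel, the function $A(t)=\E F(\Phi(t,\zeta))$ satisfies $(\int_0^1|A'|)^2\le4d\,\mathcal D(\nu)$. Also, $(\E F(\zeta)-\int Fg)^2\le2\,\mathrm{Var}_gF$. We compare the mean of $F$ under each component with $F_0=\E F(r\zeta)$. For well $i$ we pass along tube $i$ and spoke $f(i)$, and for the floor we pass along the funnel. This gives
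\begin{align*}
\mathrm{Var}_\mu F\le\int(F-F_0)^2d\mu
&\le Cd\Bigl[\frac1n\sum_i\bigl(\mathcal D(\text{well }i)+\mathcal D(\text{tube }i)\bigr)+\frac{d^3}{n}\sum_l\mathcal D(\text{spoke }l)\\
&\qquad\quad+\mathcal D(\text{funnel})+\mathcal D(g)\Bigr]\le Cd^5\,\mathcal D(\mu).
\end{align*}
Every mixture weight is at least $e^{-Cd^2}$. Splitting the entropy into its parts within and between components gives
\[
\Ent_\mu(F^2)\le Cd\,\mathcal D(\mu)+Cd^2\int F^2d\mu .
\]
Rothaus' lemma~\cite{bgl} states that $\Ent_\mu(F^2)\le\Ent_\mu((F-\int F\,d\mu)^2)+2\,\mathrm{Var}_\mu F$. Combining the three inequalities gives $\Ent_\mu(F^2)\le Cd^7\mathcal D(\mu)$. Shrinking divides this constant by $d^8$, so the shrunken target belongs to $\gP_{\rm LS}(\kappa)$.

\xhdr{Touching probabilities}
We return to the unconditioned law of the objects. If $x\in O_i$, then
\[
|(1-t)c_{f(i)}+tb_i-x|\le2r\sqrt d
\]
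for some $t$ in a fixed grid of $[0,1]$ with spacing at most $r$ and at most $2^d$ points. Fix such a $t$.

If $t\le1/2$, condition on $b_i$. Then $c_{f(i)}$ must lie in a given ball of radius $4r\sqrt d$. This ball contains at most one center, so the probability is at most $1/n$.

If $t>1/2$, then on $\{f(i)=l\}$ the point $b_i$ must lie in a ball of radius $4r\sqrt d$ that depends only on $x,t,l$. This ball meets at most one of the balls $B(c_i,\tau\sqrt d)$. Summing over $i$ and averaging over $l$ gives at most $(4r/\tau)^d$. Hence
\[
\pi_I\le2^d\bigl(|I|/n+(4r/\tau)^d\bigr).
\]

\xhdr{Conclusion}
By hypothesis, $n\ge(\sqrt d/16)^d(S+1)(N+K)$. Let $n_0=\lceil4(S+2d)/\delta\rceil\le9^d(S+1)$, and partition $[n]$ into sets of sizes between $n_0$ and $2n_0$. For each of them,
\[
\rho\le2\,(288/\sqrt d)^d+125^{-d}+100^{-d}\le\delta^2/100 .
\]
Extend the training map arbitrarily to targets outside the class. By Lemma~\ref{lem:denoise}, with probability at least $1-7\delta$ the shrunken target lies in $\gP_{\rm LS}(\kappa)$ and the error exceeds $10^{-6}d$. This proves the theorem.
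\end{proof}

\section{Denoising with an implicit buffer}

We use two published results.

\xhdr{Function inversion~\cite{fn}}
For every $f:[n]\to[n]$ and $1\le t\le n$, there is an advice string of $(n/t)\,\mathrm{polylog}\,n$ bits from which a fixed algorithm finds a preimage of any point in the range of $f$, using $t^3\,\mathrm{polylog}\,n$ evaluations of $f$. By stopping at this budget and checking the answer, it also recognizes points outside the range.

\xhdr{High-accuracy sampling~\cite{ac}}
For $\mu\in\gP_{\rm LS}(\kappa)$, a point whose law is within total variation $\eta$ of $\mu$ can be generated with $\mathrm{poly}(\kappa,d,\log(1/\eta))$ queries, given an initial law whose R\'enyi divergence from $\mu$ is $\mathrm{poly}(\kappa,d)$.

The law $\gN(0,I/(2\kappa))$ is a suitable initial law. Indeed, $\E\nabla\gE(X)=0$ gives $|\nabla\gE(0)|\le C\kappa\sqrt d$, and $\mu\ge C^{-d}$ somewhere in $B(0,R)$. By smoothness, the density of this Gaussian is at most $e^{C\kappa d}\mu$.

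\begin{proof}[Proof of Theorem~\ref{thm:tables}]
By Theorem~\ref{thm:level}(a), we may assume $\kappa^{-1/2}\le\sigma\le1$. Tile space by cubes of side $\sigma$ and keep the $G\le(C/\sigma)^d$ cubes that meet $B(0,3R)$. Let $n=2^J$ be the least power of two with $n\ge G/u$, so that $J\le Cd^2$. Let $M=\lceil2e^{25d}/u^2\rceil$.

\xhdr{The scheme}
For $0\le j\le J$, pool $j$ consists of $M^3$ batches of $2^j$ points. Each point is the output of the high-accuracy sampler with $\eta=e^{-d^3}$, run on its own public seed. It can be recomputed with at most $C^d$ queries. There are at most $e^{Cd^2}$ points in all. Outside an event of probability at most $u$, they can be coupled with exact independent samples.

Each batch defines a function that sends an index to the kept cube containing its point. We regard it as a function $[n]\to[n]$, using one extra label for unused indices and for points outside the kept cubes. Training stores inversion advice for each of these at most $C^d$ functions.

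Given $y$, let $V$ be the union of the kept cubes that meet $B(y,R\sigma)$. There are at most $C^d$ of them. For each batch and each cube of $V$, retrieve one point of the batch in that cube, if there is one. Take the first pool from which at least $M$ points are retrieved, and apply \eqref{eq:est} to these points with weights proportional to $\varphi_\sigma(x_i-y)$. Return $0$ if there is no such pool.

The memory is at most $C^dn/t$ bits, and a call makes at most $C^dt^3$ queries. Choose $t=(C_1/(s\sigma^2))^{d/2}$, truncated to $[1,n]$, for a large constant $C_1$. The hypotheses then give both budgets.

\xhdr{The error}
Let $v=\mu(V)$. Call $y$ typical if $|y|\le2R$ and $v\ge1/n$. If $|X|,|\xi|\le R$, then $|Y|\le2R$ and the cube of $X$ belongs to $V$. So $Y$ is atypical with probability at most $2u+G/n\le3u$.

Fix a typical $y$. Then $B(y,R\sigma)\subset V\subset B(y,7\sigma\sqrt d)$, which gives $p_\sigma(y)\ge v\,e^{-25d}\varphi_\sigma(0)$. The number of points of pool $j$ in $V$ is binomial with mean $e_j=M^32^jv$. For the full pool, $\lambda=M^32^j\mu$, and therefore $q_y/\lambda\le e^{25d}/e_j$. This is at most $u^2$ whenever $e_j\ge M/2$.

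Let $j_*$ be the least $j$ with $e_j\ge2M$. It exists because $e_J\ge M^3$. We exclude three kinds of events.
\begin{itemize}[nosep]
\item Some batch of a pool $j\le j_*$ has two points in $V$. This is impossible for $j=0$. For $1\le j\le j_*$ we have $e_j<4M$, so the probability is at most $e_j^2/M^3\le16/M$.
\item A pool with $e_j<M/2$ has at least $M$ points in $V$. By Chebyshev's inequality, the probability is at most $2/M$.
\item Pool $j_*$ has fewer than $M$ points in $V$. The probability is again at most $2/M$.
\end{itemize}
Their total probability is at most $Cd^2/M\le u$. Outside these events, the scheme selects a pool with $e_j\ge M/2$ and retrieves all its points in $V$. Its output is then exactly \eqref{eq:est} for that full pool.

We bound its squared error by the sum of the squared errors of all pools with $e_j\ge M/2$. By Lemma~\ref{lem:is} and \eqref{eq:tail}, this contributes at most $Cd^2(28R^2u+30^{-d})$. The excluded events, including the coupling failure and atypical $Y$, have probability at most $5u$. Since $|\hat m|\le R$ and $\E|m(Y)|^4\le3d^2$, they contribute at most $Cd\sqrt u$. The total is at most $16^{-d}$.
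\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) For $\sigma^2\le\kappa^{-1/2}$, use Proposition~\ref{prop:two}. For larger $\sigma$, generate the buffer of Proposition~\ref{prop:pool} at run time, using the high-accuracy sampler with $\eta=e^{-d^3}$. Each point costs at most $C^d$ queries, and the coupling error is negligible as above. For the lower bound, apply Theorem~\ref{thm:lsi} with $S=0$, $N=K$ and $\sigma^2=\kappa^{-1/2}$. A stored buffer and a fresh one give the same error, because the error concerns a single call.

(b) Use Proposition~\ref{prop:two} for $\sigma^2\le\kappa^{-4/7}$ and Theorem~\ref{thm:tables} for larger $\sigma$. For the lower bound, apply Theorem~\ref{thm:lsi} with $N=0$ and $\sigma^2=d^9k/\kappa$. Its second hypothesis follows from $2k^3\le\kappa/d^{18}$.

Finally, $C\kappa^{3/7}\le\sqrt\kappa/(2d^9)$ when $\kappa\ge d^{127}$ and $d$ is large.
\end{proof}

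\end{document}
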